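# Weak Performative Effects Defeat Independent Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a performative Markov Potential Game (MPG), rewards and transitions respond to the deployed policy at a rate bounded by a sensitivity $\delta$. Existing guarantees for independent learning approach their static counterparts as $\delta\to0$. We show that the performative regret of independent natural policy gradient (INPG) does not. For almost every two-agent common-reward game in which one agent can opt out, we determine the worst-case long-run regret exactly in the limit $\delta\to0$. It is the value of a linear program, and it is positive on an open set of games. In some games, arbitrarily weak effects keep every late iterate almost maximally far from stability. We then determine how much log-barrier regularization repairs this. With a vanishing weight $\lambda$, the regret vanishes in all performative MPGs if and only if $\delta\log(1/\lambda)\to0$.

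## 1 INTRODUCTION

Agents that learn together often change the environment in which they learn. Sahitaj et al. (2025) model this with performative MPGs. They measure a learning rule by its *performative regret* (PReg), the average gain that a unilateral deviation would bring in the environment currently induced.

Their analysis favors natural gradients. Independent policy gradient ascent (IPGA) is left with an error term that depends on the sensitivity, while the stated bounds for INPG can be driven to zero. Even if exact stability is too much to ask, one would expect a weak performative effect to cause only a small regret.

We show that this expectation is false for INPG. Suppose that one agent opts out of a joint task. Its partner is then indifferent among its actions, so a tiny incentive can move it slowly around its whole simplex. At each moment, some way of joining the task is very profitable. But each way is unprofitable on average, and INPG responds only to cumulative advantages, so the first agent never joins.

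Our results, summarized in Table 1, are the following.

- **Exact Limiting Regret:** In almost every opt-out game, the worst-case long-run PReg of INPG tends to an explicit value $\Lambda$ as $\delta\to0$.
- **Last-Iterate Lower Bounds:** From the uniform policy, in a fixed $k\times(k+1)$ game with rewards in $[0,1]$, all late iterates have gap at least $1-7/k$. An affine response in a $3\times4$ game already gives a constant gap.
- **Regularization Threshold:** These failures, apart from the affine example, are proved for every log-barrier weight $\lambda\le e^{-\alpha_0/\delta}$, where $\alpha_0$ is a constant. We prove an upper bound for all performative MPGs that matches this threshold. It also gives regret $O(\delta)$ when $\lambda=\delta$.

**Table 1:** Long-run PReg. Constants depend on the size of the game.

| Algorithm | Result | Long-run PReg |
|---|---|---|
| INPG | Theorems 1, 2 | worst case tends to $\Lambda$ as $\delta\to0$ |
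| INPG, barrier weight $0\le\lambda\le e^{-\alpha_0/\delta}$ | Corollary 1 | at least $1-7/k$ for all small $\delta>0$ |
| INPG, barrier weight $0<\lambda\le1$ | Theorem 4 | $O\big(\lambda+\min\{\delta^2/\lambda,\sqrt{\delta\log(e/\lambda)}\}\big)$ |

## 2 RELATED WORK

**Markov Potential Games.** Convergence in static MPGs is known for IPGA (Leonardos et al., 2022; Ding et al., 2022) and for INPG (Fox et al., 2022; Zhang et al., 2022). The log-barrier variant is due to Zhang et al., whose one-step analysis we adapt. Exponential weights can be extremely slow in large potential games (Anagnostides et al., 2026b). In our examples the game is fixed and the failure is permanent. For games close to a potential game, Candogan et al. (2013) and Guo et al. (2023) prove guarantees for other dynamics that degrade continuously with the distance.

**Performative Prediction and Reinforcement Learning.** These models were introduced by Perdomo et al. (2020) and Mandal et al. (2023). The closest work after Sahitaj et al. is Mandal (2026). It obtains a residual error linear in the sensitivity for projected gradient ascent in performative MPGs, and a lower bound proportional to the range of the transitions. Anagnostides et al. (2026a) prove that finding stable predictors is PPAD-hard once the effects exceed the contraction threshold. Neither lower bound gives an error that survives as the effects vanish. Farina and Perdomo (2026) show that no-regret learning yields stable *mixtures*. That notion compares against one fixed deviation, whereas PReg allows a new deviation at each iterate.

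**Evolutionary Dynamics and Online Learning.** We use several known ideas. Small drift matters along components of equilibria, including those created by outside options (Binmore and Samuelson, 1999). Replicator dynamics can eliminate an action because of its average payoff along a cycle (Viossat, 2007). Exponential weights spiral outward in zero-sum games (Bailey and Piliouras, 2018), and their long memory harms last iterates (Cai et al., 2024). A floor on probabilities limits that memory (Herbster and Warmuth, 1998). Our comparison of iterates with a flow is the standard one (Benaïm, 1999).

## 3 FORMAL SETTING

### 3.1 Performative Markov Potential Games

We use the model of Sahitaj et al. (2025). There are $n$ agents with at most $A$ actions each, $S$ states, a discount factor $\gamma$ and an initial distribution $\rho$. Deploying a stationary product policy $\pi$ induces a Markov game $\mathcal G(\pi)$ with rewards $r_{i,\pi}\in[0,1]$ and transitions $P_\pi$. We write $V^{\pi'}_{i,\pi}$ for the value of $\pi'$ to agent $i$ in this game. Each $\mathcal G(\pi)$ is an MPG: under any unilateral deviation, a potential function changes by the same amount as the deviator's value.

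**Assumption 1 (Sensitivity).** For all $i,\pi,\pi'$, we have $\|r_{i,\pi}-r_{i,\pi'}\|_2\le\omega_r\|\pi-\pi'\|_2$ and $\|P_\pi-P_{\pi'}\|_2\le\omega_p\|\pi-\pi'\|_2$, where
$$\frac1{1-\gamma}\Big(\omega_r+\frac{\gamma\,\omega_p\sqrt S}{1-\gamma}\Big)\le\delta .$$

**Assumption 2 (Visitation).** In each $\mathcal G(\pi)$, every policy gives every state a discounted visitation probability of at least $1/M$.

### 3.2 Learning Objective and Dynamics

Define
$$\mathrm{gap}(\pi)=\max_i\max_{\pi_i'}\Big(V_{i,\pi}^{\pi_i',\pi_{-i}}(\rho)-V_{i,\pi}^{\pi}(\rho)\Big),\qquad \mathrm{PReg}(T)=\frac1T\sum_{t=0}^{T-1}\mathrm{gap}(\pi^t).$$
A policy with gap at most $\epsilon$ is an $\epsilon$-performatively stable equilibrium.

Let $\bar A_i^t$ and $d^t$ be the marginalized advantage and the visitation distribution of $\pi^t$ in $\mathcal G(\pi^t)$. With step size $\eta$ and barrier weight $\lambda$, the update is
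$$\pi_i^{t+1}(a|s)\propto\pi_i^t(a|s)\,e^{\eta f_i^t(s,a)},\qquad f_i^t(s,a)=\frac{\bar A_i^t(s,a)}{1-\gamma}+\frac{\lambda}{d^t(s)}\Big(\frac1{\pi_i^t(a|s)}-|\mathcal A_i|\Big).\tag{1}$$
INPG is the case $\lambda=0$. Initial policies always have full support.

### 3.3 Opt-Out Games

An *opt-out game* $(R,\theta)$ has one state, two agents and a common reward $r$. The row agent chooses $a\in\{1,\dots,k\}$, where $k\ge3$. The column agent chooses $b\in\{0,1,\dots,m\}$. The reward is
$$r(a,0)=\theta\in(0,1),\qquad r(a,b)=R_{ab}\in(0,1)\quad(b\ge1).$$
We write policies as $\pi=(x,y)$ and set $\gamma=0$. With one state, another $\gamma$ would only rescale $\eta$, $\lambda$, $\delta$ and the gaps.

A *$\delta$-perturbation* of the game is a performative common reward $r_\pi$ that satisfies Assumption 1 and is entrywise within $\delta$ of $r$. It is a performative MPG with $M=1$.

The gain from playing $b\ge1$ instead of opting out, and the best available gain, are
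$$g_b(x)=(R^\top x)_b-\theta,\qquad g_+(x)=\max\{0,g_1(x),\dots,g_m(x)\}.$$

## 4 CHARACTERIZATION OF THE LIMITING REGRET

Let $e_a$ be the vertices of the simplex $\Delta_k$. Define
$$\Lambda(R,\theta)=\max\Big\{\sum_a x_a\,g_+(e_a)\ :\ x\in\Delta_k,\ \ g_b(x)\le0\text{ for all }b\ge1\Big\},\tag{2}$$
with value $0$ if the program is infeasible. The constraints say that no action beats opting out on average. The objective is the gain from knowing the row's current action.

Let $v(R)=\min_x\max_{b\ge1}(R^\top x)_b$. Then $\Lambda>0$ whenever $v(R)<\theta<\max_{a,b}R_{ab}$, because some feasible $x$ has full support.

We say that $\pi^0$ *opts out* if unperturbed INPG from $\pi^0$ converges to a policy $(x^*,e_0)$ with $g_b(x^*)<0$ for all $b\ge1$. Such a limit is an exact Nash equilibrium.

**Theorem 1.** *Fix an opt-out game, $\eta>0$, $\xi>0$ and a policy $\pi^0$ that opts out. Such a policy exists whenever $\theta>v(R)$. There are a map $F:\Delta_k\to\mathbb R^k$ and constants $\kappa,\alpha_0,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$,*
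$$r_\pi(a,b)=r(a,b)+\kappa\delta F_a(x)$$
*is a $\delta$-perturbation, and for every $\lambda\in[0,e^{-\alpha_0/\delta}]$ the dynamics (1) from $\pi^0$ satisfy*
$$\liminf_{T\to\infty}\mathrm{PReg}(T)\ge\Lambda(R,\theta)-\xi .$$

The response $F$ drives the row agent around a cycle that stays near each $e_a$ for the fraction of time prescribed by (2). The main task is to show that the column agent's other actions never become likely enough to disturb the cycle. The proof is in Appendix A.1.

No other perturbation does more harm. Let $\mathcal R(\delta)$ be the supremum of $\limsup_T\mathrm{PReg}(T)$ for INPG over all $\delta$-perturbations and initial policies. Let $\eta_0$ be the step size bound of Lemma 3 below, which is inverse polynomial in $n,S,A,M$ and $1/(1-\gamma)$.

**Theorem 2.** *For Lebesgue-almost every $(R,\theta)$ and every $\eta\in(0,\eta_0]$,*
$$\lim_{\delta\downarrow0}\mathcal R(\delta)=\Lambda(R,\theta).$$

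Large values of $\Lambda$ are common. Let $R$ be $k\times k$ with independent uniform entries, and let $\theta>1/2$. As $k$ grows, the column means concentrate at $1/2$ and the row maxima at $1$. The uniform $x$ is then feasible, so $\Lambda\to1-\theta$ in probability.

The failure can also affect every late iterate, under the standard initialization.

**Corollary 1.** *Let $k=m\ge8$ and $\theta=4/k$. Let $R_{ab}=1-1/k$ if $a\in\{b,b+1\}$ modulo $k$, and $R_{ab}=1/k$ otherwise. For the uniform $\pi^0$, Theorem 1 holds with the conclusion*
$$\liminf_{t\to\infty}\mathrm{gap}(\pi^t)\ge1-7/k .$$

The response in Theorem 1 is nonlinear. The congestion experiments of Sahitaj et al. use affine responses, and these also suffice for a constant gap.

**Theorem 3.** *Let $k=m=3$, $R_{ab}=\frac34-\frac12\mathbf 1[a=b]$, $\theta=\frac23$ and $p=(0.34,0.33,0.33)$. With indices modulo 3, let*
$$r_\pi(a,b)=r(a,b)+\tfrac\delta4\big[(x-p)_{a-1}-(x-p)_{a+1}\big].$$
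*For every $\eta>0$ and all sufficiently small $\delta>0$, this is a $\delta$-perturbation, and INPG from the uniform policy has $\liminf_t\mathrm{gap}(\pi^t)\ge1/12$.*

**Consequences for Earlier Guarantees.** Theorem 5 of Sahitaj et al. bounds the long-run PReg of the regularized dynamics by $O(\lambda+\eta\delta)$. Corollary 1 contradicts this bound. Their Theorem 4, for $\lambda=0$, divides by the least probability ever assigned to a best action. In our examples this infimum is zero, and no bound free of it can vanish with $\delta$. Both of their proofs bound $\|\pi^{t+1}-\pi^t\|_1$ by a multiple of the KL divergence, whereas Pinsker's inequality gives only its square root.

## 5 REGULARIZED INPG DYNAMICS

A barrier of weight $\lambda$ keeps all probabilities above a multiple of $\lambda$. A neglected action therefore recovers within time of order $\log(1/\lambda)$. Performative effects need time of order $1/\delta$ to move the policy by a constant. Comparing these times leads to the next result, which holds in every performative MPG.

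**Theorem 4.** *Under Assumptions 1 and 2, run (1) from the uniform policy with $\lambda\in(0,1]$ and $\eta\le\eta_0$. Put $\varepsilon_T=\delta+(\eta T)^{-1/2}$. For every $T\ge1$,*
$$\mathrm{PReg}(T)\le C\Big(\lambda+\min\Big\{\frac{\varepsilon_T^2}{\lambda},\ \sqrt{\varepsilon_T\log(e/\lambda)}\Big\}\Big),$$
*where $C$ is polynomial in $n,S,A,M$ and $1/(1-\gamma)$.*

For $\delta\le1$, the choice $\lambda=\delta$ gives regret $O(\delta)$ after $1/(\eta\delta^2)$ iterations. The second term of the minimum shows that far smaller weights still work, up to the threshold in Theorem 1.

**Corollary 2.** *Let $\lambda(\delta)\in(0,1]$ tend to zero with $\delta$, and run (1) from the uniform policy. The following are equivalent.*

1. *$\delta\log(1/\lambda(\delta))\to0$.*
2. *For all fixed $n,S,A,M,\gamma$ and $\eta\le\eta_0$, the supremum of $\limsup_T\mathrm{PReg}(T)$ over performative MPGs satisfying Assumptions 1 and 2 tends to zero with $\delta$.*

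## 6 CONCLUSION

Arbitrarily weak performative effects can give INPG a constant regret, and in generic opt-out games we identified this constant exactly. A vanishing log barrier restores continuity precisely when its weight is $e^{-o(1/\delta)}$.

Our lower bounds concern regret and late iterates. An early iterate may still be nearly stable, since the slow drift takes time to develop. One quantitative question remains open. When $\delta\log(1/\lambda)$ tends to a small constant $\alpha$, our proofs place the worst-case regret between orders $\alpha$ and $\sqrt\alpha$.

## A PROOFS AND DERIVATIONS

### A.1 The Lower Bound – Proofs of Theorem 1 and Corollary 1

Represent $x$ by its logits in $U=\{u\in\mathbb R^k:\sum_au_a=0\}$, so that $x_a\propto e^{u_a}$. We regard functions of $x$ as functions of $u$. Throughout, $b$ ranges over $1,\dots,m$. Put $w_b=\log(y_b/y_0)$ and $h=\eta\kappa\delta$. For a response $F$ with values in $U$, update (1) reads
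$$u^{t+1}=u^t+hF(u^t)+e^t,\qquad w_b^{t+1}=w_b^t+\eta\Big(g_b(u^t)+\frac\lambda{y_b^t}-\frac\lambda{y_0^t}\Big).\tag{3}$$
Here $e^t$ is the projection onto $U$ of the vector $\eta\big(\sum_bR_{ab}y_b^t+\lambda/x_a^t\big)_a$.

First let $\delta=\lambda=0$. While all $g_b(u^t)$ stay below a negative constant, the $y_b^t$ decay geometrically, and $u^t$ moves by a total of $O(\sum_be^{w_b^0})$. If $\theta>v(R)$, choose an interior $x^0$ with all $g_b(x^0)<0$ and make the $y_b^0$ small enough. Then $\pi^0$ opts out. The same estimate shows that whenever $\pi^0$ opts out, the logits converge to a finite limit $u^*$.

**Lemma 1 (The Response).** *There are a smooth, compactly supported $F:U\to U$, a circle $\Gamma\subset U$ and constants $\sigma\in(0,1]$, $H>0$ with the following properties.*

1. *$\Gamma$ is an orbit of $\dot u=F(u)$ of period 1. Near $\Gamma$, every solution stays at distance $e^{-\tau}\,\mathrm{dist}(u(0),\Gamma)$ from some solution on $\Gamma$.*
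2. *Over one period, each $g_b$ has average at most $-4\sigma$, and $g_+$ has average greater than $\Lambda-\xi/3$.*
3. *The solution from $u^*$ tends to $\Gamma$. Along it, for all $b$ and $0\le\tau\le\tau'$,*
$$\int_0^\tau g_b\le-3\sigma\tau,\qquad \int_\tau^{\tau'}(g_b+4\sigma)\le H .$$

*Proof.* Mix an optimal solution of (2) with a little of $x^*$. This gives a full-support $\bar x$ with $g_b(\bar x)<0$ for all $b$ and $\sum_a\bar x_ag_+(e_a)>\Lambda-\xi/3$.

Since $k\ge3$, the vectors $(\cos(2\pi a/k))_a$ and $(\sin(2\pi a/k))_a$ lie in $U$, are orthogonal and have equal length. Let $P$ be their span. Choose $o\in U$ such that $u^*-o$ has a nonzero projection onto $P$. Let $\Gamma$ be the circle
$$\varphi\mapsto o+K\big(\cos(\varphi-2\pi a/k)\big)_a .$$
As $K\to\infty$, the corresponding policy tends to $e_a$, uniformly on a small fixed arc around $\varphi=2\pi a/k$.

Choose a smooth positive angular speed $\omega(\varphi)$ such that a revolution takes time 1 and spends time very close to $\bar x_a$ on the $a$-th arc. For large $K$, every $g_b$ then has negative time average, the average of $g_+$ exceeds $\Lambda-\xi/3$, and $u^*\notin\Gamma$. Choose $\sigma\le1$ so that every $g_b$ has average at most $-4\sigma$ and is at most $-4\sigma$ on a closed ball $N$ around $u^*$ disjoint from $\Gamma$.

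Write $u-o$ in polar coordinates $(\varrho,\varphi)$ on $P$, together with a component $z$ orthogonal to $P$. Let $\varrho_\Gamma$ be the radius of $\Gamma$. On $\{\varrho>0\}$, consider the field
$$\dot\varphi=\omega(\varphi),\qquad\dot\varrho=\varrho_\Gamma-\varrho,\qquad\dot z=-z .$$
It satisfies items 1 and 2. The solution from $u^*$ approaches a periodic solution exponentially fast, so the second inequality of item 3 holds for some $H$.

Multiply the field by a smooth factor in $(0,1]$ that equals 1 outside $N$. Make the factor so small near $u^*$ that the solution stays in $N$ until time $H/\sigma$. This adds time only where $g_b+4\sigma\le0$, so the second inequality persists. The integral $\int_0^\tau g_b$ is now at most $-4\sigma\tau$ for $\tau\le H/\sigma$. Afterwards it is at most $H-4\sigma\tau\le-3\sigma\tau$.

Finally, let $\mathcal K\subset\{\varrho>0\}$ be a compact neighborhood of the union of this trajectory and $\Gamma$. Cut the field off smoothly outside $\mathcal K$. ∎

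As a function of $x$, the field $F$ is smooth and vanishes near the boundary of the simplex. It is therefore bounded and Lipschitz. Fix $\kappa>0$ such that $r+\kappa\delta F$ is a $\delta$-perturbation for all small $\delta$.

**Lemma 2 (Tracking).** *For every $\beta>0$ there is $\zeta\in(0,1]$ with the following property. Let $h\le\zeta$, $\|u_0-u^*\|\le\zeta$ and $u_{l+1}=u_l+hF(u_l)+e_l$ for $0\le l<J$. Suppose that every run of at most $\lceil1/h\rceil$ consecutive terms $\|e_l\|$ has sum at most $\zeta$. Then $u_l\in\mathcal K$ for $l\le J$, and for all $b$ and $0\le i\le j\le J$,*
$$\sum_{l<j}\big(g_b(u_l)+\sigma\big)\le0,\qquad h\sum_{i\le l<j}\big(g_b(u_l)+\sigma\big)\le H+8.\tag{4}$$
*If $J=\infty$, then $u_l$ is eventually within $3\beta$ of $\Gamma$, and the lower limit of the averages of $g_+(u_l)$ is at least $\Lambda-2\xi/3$.*

*Proof.* We may decrease $\beta$. Choose a time $\tau_0\ge4/\sigma$ after which the solution from $u^*$ is within $\beta$ of $\Gamma$. Split the indices into a first block of length $\lceil\tau_0/h\rceil$ and later blocks of length $\lceil1/h\rceil$.

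By the discrete Grönwall inequality, on each block the sequence stays within $O(\zeta)$ of an exact solution, with a constant depending only on $F$ and $\tau_0$. For the first block we use the solution from $u^*$. For a later block we use the solution from its first point.

A solution that starts within $2\beta$ of $\Gamma$ is within $2\beta/e$ of $\Gamma$ from time 1 onward. For small $\zeta$, induction shows that every later block starts within $2\beta$ of $\Gamma$ and stays within $3\beta$ of a periodic solution.

Take $\beta$ small, and then $\zeta$ small. All points then lie in $\mathcal K$. On each complete later block, the sum of $g_b+\sigma$ is negative and the average of $g_+$ is at least $\Lambda-2\xi/3$.

It remains to bound the other contributions to $h\sum(g_b+\sigma)$. Any part of a later block contributes at most $h\lceil1/h\rceil(1+\sigma)\le4$. On the first block, $g_b(u_l)$ is within $\sigma$ of the value of $g_b$ along the exact solution throughout $[lh,(l+1)h]$. By Lemma 1, an initial segment of duration $\tau$ thus contributes at most $-\sigma\tau$, and any segment contributes at most $H$. In particular, the whole first block contributes at most $-4$. Adding these bounds gives (4). ∎

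*Proof of Theorem 1.* Put $\alpha_0=2(H+8)/\kappa$. Take $\zeta$ from Lemma 2, and let $\zeta'>0$ be a small constant.

Choose $t_0$ such that the unperturbed iterate has $\|u^{t_0}-u^*\|<\zeta$ and $e^{w_b^{t_0}}<\zeta'$ for all $b$. By continuity, the perturbed iterate satisfies the same bounds when $\delta$, and hence $\lambda$, is small. We may also assume $h\le\zeta$, $\lambda\le\delta^2$ and $e^{w_b^{t_0}}\ge\lambda$. Restart the clock at $t_0$. We prove by induction that
$$u^t\in\mathcal K\qquad\text{and}\qquad e^{w_b^t}\le\zeta'e^{-\sigma\eta t/2}+\delta^2\quad\text{for all }b.\tag{5}$$

Suppose that (5) holds at all times $l<t$. Then $y_0^l\ge1/2$. Since $x^l$ is bounded below on $\mathcal K$,
$$\|e^l\|=O\big(\eta\zeta'e^{-\sigma\eta l/2}+\eta\delta^2\big).$$
Any $\lceil1/h\rceil$ of these terms sum to $O(\zeta'+\delta)$, which is at most $\zeta$ for small $\zeta'$ and $\delta$. Lemma 2 therefore gives $u^t\in\mathcal K$ and (4) up to time $t$.

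Next we bound the barrier term. By (3), $w_b$ does not decrease when $e^{w_b}\le\lambda/3$, and it never decreases by more than $3\eta$ in one step. Hence $e^{w_b^l}\ge\lambda e^{-3\eta}/3$, and so $\lambda/y_b^l\le6e^{3\eta}$ for $l<t$. There are two cases.

- If $\lambda/y_b^l\le\sigma/2$ for all $l<t$, the first inequality of (4) gives $w_b^t\le w_b^0-\sigma\eta t/2$.
- Otherwise, let $i<t$ be the last time with $\lambda/y_b^i>\sigma/2$. Then $e^{w_b^i}\le4\lambda/\sigma$, and the second inequality of (4) gives
$$e^{w_b^t}\le\frac{4\lambda}\sigma\exp\Big(6\eta e^{3\eta}+\frac{H+8}{\kappa\delta}\Big)=O\big(e^{-\alpha_0/(2\delta)}\big)\le\delta^2$$
for small $\delta$.

This proves (5). The response does not depend on the column's action, so
$$\mathrm{gap}(\pi^t)\ge g_+(x^t)-\sum_by_b^t\ge g_+(x^t)-m\delta^2-o(1).\tag{6}$$
The last statement of Lemma 2 completes the proof once $m\delta^2\le\xi/3$. ∎

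*Proof of Corollary 1.* By cyclic symmetry, the unperturbed row policy stays uniform. Each column of $R$ has mean less than $3/k<\theta$, so the uniform policy opts out, with $u^*=0$.

Every angle is within $\pi/k$ of some point $2\pi a/k$, and is at least $2\pi/k$ from all but two adjacent such points. As $K\to\infty$, every policy on $\Gamma$ therefore concentrates on two adjacent actions, uniformly in $\varphi$. For large $K$, we get $g_+\ge1-6/k$ on all of $\Gamma$. Apply (6) and Lemma 2 with small $\beta$. ∎

### A.2 Affine Responses – Proof of Theorem 3

Let $(Qz)_a=z_{a-1}-z_{a+1}$ and $h=\eta\delta/4$. The map $Q$ is antisymmetric, has norm $\sqrt3$ and is invertible on $U$. There are four columns, so the reward has Lipschitz constant $2\sqrt3\,\delta/4<\delta$. Its entries move by at most $\delta/2$. The dynamics are (3) with $\lambda=0$, $F=Q(x-p)$ and $g_b(x)=1/12-x_b/2$.

Let $D(u)=\mathrm{KL}(p\,\|\,x)$. This function is strictly convex on $U$. Its gradient is $x-p$, its Hessian has norm at most 1, and $\|u\|=O(1+D(u))$. Since $\langle x-p,Q(x-p)\rangle=0$, the continuous function
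$$q(u)=D\big(u+hQ(x-p)\big)-D(u)$$
lies in $[0,3h^2]$ and is positive unless $x=p$. Moreover,
$$\big|D(u^{t+1})-D(u^t)-q(u^t)\big|\le2\|e^t\|.\tag{7}$$

Let $D_*=D(0)$, so that $0<D_*\le2\cdot10^{-4}$, and put $\zeta=D_*/8$. By symmetry, the uniform policy opts out with $u^*=0$. As in A.1, restart the clock at a time when $\|u^0\|\le\zeta$ and all $e^{w_b^0}\le\zeta'$, for a small constant $\zeta'$.

We show by induction that $\sum_{l<t}\|e^l\|\le\zeta$. Given this bound, (7) yields
$$D_*/2\le D(u^l)\le2D_*+3h^2l\qquad(l\le t).\tag{8}$$
We claim that $\sum_{l<j}g_b(x^l)\le-j/20$ for every $j\le t$.

- If $3h^2j\le1/250$, then $D(u^l)\le1/200$ for $l<j$. Pinsker's inequality gives $x_b^l\ge0.28$, so each term is below $-1/20$.
- Otherwise, (8) gives $\|u^j\|=O(h^2j)$. Summing (3), we have $hQ\sum_{l<j}(x^l-p)=u^j-u^0-\sum_{l<j}e^l$. The average of $x^0,\dots,x^{j-1}$ is therefore within $O(h)$ of $p$. As $g_b(p)\le-0.08$, the claim holds for small $h$.

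It follows that $y_b^j\le\zeta'e^{-\eta j/20}$ for $j\le t$. Hence $\sum_{l\le t}\|e^l\|=O(\zeta')\le\zeta$, which closes the induction.

By (7), the sequence $D(u^t)+2\sum_{l<t}\|e^l\|$ is nondecreasing. If it were bounded, (8) would confine $u^t$ to a compact set on which $x\ne p$. There $q$ has a positive minimum, contradicting (7). Thus $D(u^t)\to\infty$, so $\min_bx_b^t\to0$ and $g_+(x^t)\to1/12$. Since $y_0^t\to1$, the theorem follows. ∎

### A.3 Policy Improvement

From here on, $C$ denotes constants that are polynomial in $n,S,A,M$ and $1/(1-\gamma)$. They may change from line to line. Put $B_0=(1-\gamma)^{-2}+MA$ and
$$E_t=\sum_{i,s,a}\pi_i^t(a|s)\,f_i^t(s,a)^2 .$$

**Lemma 3 (Policy Improvement).** *There is $\eta_0=1/C\le1$ such that the following holds for $\eta\le\eta_0$, $\lambda\in[0,1]$ and $\pi^0\ge\lambda/(4B_0)$ entrywise.*

1. *For all $t$, we have $\pi^t\ge\lambda/(4B_0)$ entrywise and $\|\pi^{t+1}-\pi^t\|_1\le C\eta\sqrt{E_t}$.*
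2. *We have $E_t\le C$ and $\log\pi_i^{t+1}(a|s)-\log\pi_i^t(a|s)\ge\eta f_i^t(s,a)-\eta^2E_t$.*
3. *Let $\mathcal G^\circ$ be a fixed MPG with potential $\Phi$ and visitation probabilities at least $1/M$. Suppose that $\bar A_i^t$ and $d^t$ are entrywise within $\Delta$ of the corresponding quantities for $\pi^t$ in $\mathcal G^\circ$. Then $\tilde\Phi(\pi)=\Phi(\pi)+\lambda\sum_{i,s,a}\log\pi_i(a|s)$ satisfies*
$$\tilde\Phi(\pi^{t+1})-\tilde\Phi(\pi^t)\ge\eta\big(E_t/C-C\Delta^2\big).$$

*Proof.* Assume the floor in item 1 at time $t$. Fix $(i,s)$ and drop these indices. Then
$$f(a)\ge\lambda/\pi(a)-B_0,\qquad |f(a)|\le B_1:=(1+4M)B_0,\qquad \sum_a\pi(a)f(a)=0 .$$
Let $\eta\le B_1^{-2}$ and $\nu=\sum_a\pi(a)f(a)^2$. The normalizer $Z=\sum_a\pi(a)e^{\eta f(a)}$ lies in $[1,1+\eta^2\nu]$. This proves item 2.

If $\pi(a)\le\lambda/(2B_0)$, then $f(a)\ge1$, so $\eta f(a)\ge\log Z$ and $\pi(a)$ does not decrease. In any case, $\pi(a)$ shrinks by at most a factor of 2. The floor therefore persists.

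Write $\pi^{t+1}(a)=\pi(a)(1+\vartheta_a)$, so that $\vartheta_a\ge-1/2$. For $|z|\le1$ we have $\frac12\le(e^z-1)/z\le2$. Hence
$$\sum_a\pi(a)\vartheta_a^2=\frac{\mathrm{Var}_\pi(e^{\eta f})}{Z^2}\le4\eta^2\nu,\qquad \langle f,\pi^{t+1}-\pi^t\rangle=\frac1Z\sum_a\pi(a)f(a)\big(e^{\eta f(a)}-1\big)\ge\frac{\eta\nu}4 .$$
The first bound and Cauchy–Schwarz complete item 1.

For item 3, let a superscript $\circ$ denote quantities computed in $\mathcal G^\circ$. By the potential property and the policy gradient theorem, the gradient of $\Phi$ along the simplices has entries $d^\circ(s)\bar A_i^\circ(s,a)/(1-\gamma)$. These are $C$-Lipschitz in the policy. We also have $\log(1+\vartheta)\ge\vartheta-\vartheta^2$ and $\lambda\le4B_0\pi(a)$. Thus
$$\tilde\Phi(\pi^{t+1})-\tilde\Phi(\pi^t)\ge\sum_{i,s}d^\circ(s)\big\langle f_i^\circ(s,\cdot),\,\pi_i^{t+1}(\cdot|s)-\pi_i^t(\cdot|s)\big\rangle-C\eta^2E_t .$$
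The floor and the visitation bounds give $|f^\circ-f^t|\le C\Delta$. The right side is therefore at least
$$\frac{\eta E_t}{4M}-C\eta\Delta\sqrt{E_t}-C\eta^2E_t .$$
Decrease $\eta_0$ and apply Young's inequality. ∎

### A.4 The Matching Upper Bound – Proof of Theorem 2

If $\theta>v(R)$, Theorem 1 gives $\liminf_{\delta\downarrow0}\mathcal R(\delta)\ge\Lambda$. If $\theta<v(R)$, then $\Lambda=0$. The case $\theta=v(R)$ has measure zero. It remains to prove the upper bound.

**Rest points.** Let $\mathcal G^\circ$ be the unperturbed game and $\Phi$ its expected reward. Put $E^\circ(\pi)=\sum_{i,a}\pi_i(a)\bar A_i^\circ(a)^2$. The zero set $\mathcal Z$ of $E^\circ$ consists of the policies at which each agent is indifferent within its support. It contains the face $\mathcal O=\Delta_k\times\{e_0\}$, on which $\Phi=\theta$.

Consider a point of $\mathcal Z$ with $y_0=0$ and supports $I,J$. For almost every $R$, the linear indifference equations force $|I|=|J|$ and determine the point uniquely. Its value is a rational function of the entries in $I\times J$. The gradient of this function is $xy^\top$, so it depends on each of those entries. Different supports thus give different rational functions. For almost every $(R,\theta)$, these finitely many values differ from one another and from $\theta$.

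A point of $\mathcal Z$ with $0<y_0<1$ would give such a point with value $\theta$, after deleting action $0$ and renormalizing. So none exists. Hence $\mathcal Z$ consists of finitely many *pieces*, namely $\mathcal O$ and single points, and $\Phi$ takes a different value on each.

**Three properties of every run.** Lemma 3 applies with $\lambda=0$ and $\Delta=2\delta$. Since $|\sqrt{E_t}-\sqrt{E^\circ(\pi^t)}|\le C\delta$, we get
$$\Phi(\pi^{t+1})-\Phi(\pi^t)\ge\eta\big(E^\circ(\pi^t)/C-C\delta^2\big).\tag{9}$$

(a) Summing (9), the upper limits of the averages of $E^\circ(\pi^t)$ and of $E_t$ are at most $C\delta^2$.

(b) Log-probabilities are at most zero. By Lemma 3(2) and (a), the upper limit of the averages of each unperturbed advantage is at most $C\delta$.

(c) Fix one level strictly between each two consecutive values of $\Phi$ on $\mathcal Z$. By (9), a step that crosses a level downward must start where $E^\circ\le C\delta^2$ and $\Phi$ is within $C\delta^2$ of that level. By compactness, no such point exists for small $\delta$. Hence $\Phi(\pi^t)$ eventually stays in one of the closed intervals cut out by the levels. Each interval contains the value of exactly one piece.

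**Passing to the limit.** Take $\delta_j\to0$, with runs and horizons $T_j$ such that $\mathrm{PReg}(T_j)\to\limsup_{\delta\downarrow0}\mathcal R(\delta)$. Choose $T_j$ so large that (a) and (b) hold up to an error $1/j$, and (c) holds for all but a $1/j$ fraction of the iterates.

Pass to a subsequence along which the interval in (c) is constant and the empirical distributions of the iterates converge weakly to a measure $\mu$. By (a) and (c), $\mu$ is supported on one piece. By (b), every advantage has nonpositive mean under $\mu$. Perturbed and unperturbed gaps differ by at most $2\delta_j$, so $\mathrm{PReg}(T_j)$ tends to the $\mu$-mean of the unperturbed gap.

If the piece is a point, all its advantages are nonpositive and its gap is zero. If the piece is $\mathcal O$, the advantage of action $b$ is $g_b(x)$, so the mean of $x$ under $\mu$ is feasible for (2). On $\mathcal O$ the gap equals $g_+(x)$, which is at most $\sum_ax_ag_+(e_a)$ by convexity. Its mean is therefore at most $\Lambda$. ∎

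### A.5 Regularized Dynamics – Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Let $\mathcal G^\circ=\mathcal G(\pi^0)$. Any two policies are within Euclidean distance $\sqrt{2nS}$. By Assumption 1, the rewards of $\mathcal G(\pi^t)$ and $\mathcal G^\circ$ differ by at most $\omega_r\sqrt{2nS}$. Their transition rows differ by at most $\omega_p\sqrt S\sqrt{2nS}$ in $\ell_1$. Subtracting the Bellman equations of the two games, and likewise the flow equations, shows that action values and visitation probabilities differ by at most $\delta\sqrt{2nS}$. Lemma 3 therefore applies with $\Delta=2\delta\sqrt{2nS}$.

The potential has range at most $n/(1-\gamma)$. The barrier is nonpositive, and it is at least $-C$ at the uniform policy. Summing Lemma 3(3) gives
$$\frac1{2T}\sum_{t<2T}E_t\le C\varepsilon_T^2.\tag{10}$$
Let $a_t=\max_{i,s,a}\bar A_i^t(s,a)$. The performance difference lemma gives $\mathrm{gap}(\pi^t)\le a_t/(1-\gamma)$.

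*First bound.* This step follows Zhang et al. (2022). Put $z=a_t/(1-\gamma)-\lambda MA$. If $z>0$ and the maximizing action has probability $q$, then $E_t\ge q(z+\lambda/q)^2\ge4z\lambda$. In all cases, $a_t\le C(\lambda+E_t/\lambda)$. Now apply (10).

*Second bound.* Put $L=\log(4B_0/\lambda)$, so that $1\le L\le C\log(e/\lambda)$. We may assume $L\varepsilon_T<1$, since otherwise the bound is trivial. Let $W=\lceil\eta^{-1}\sqrt{L/\varepsilon_T}\,\rceil$. Then $W\le T$, because $\sqrt{L/\varepsilon_T}\le1/\varepsilon_T\le\sqrt{\eta T}\le\eta T$.

Fix $t<T$ and a triple $(i,s,a)$ attaining $a_t$. By Lemma 3(1), its log-probability rises by at most $L$ over the next $W$ steps. Lemma 3(2) gives
$$L\ge\sum_{j=t}^{t+W-1}\Big(\frac{\eta\,\bar A_i^j(s,a)}{1-\gamma}-\eta\lambda MA-\eta^2E_j\Big).$$
Advantages in $\mathcal G^\circ$ are $C$-Lipschitz in the policy. So throughout this window,
$$\bar A_i^j(s,a)\ge a_t-2\Delta-C\eta\sum_{l=t}^{t+W-1}\sqrt{E_l}.$$
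Combining the two displays with $E_j\le C\sqrt{E_j}$, we obtain
$$a_t\le C\Big(\frac L{\eta W}+\lambda+\delta+\eta\sum_{l=t}^{t+W-1}\sqrt{E_l}\Big).$$
Average over $t<T$. By (10) and Cauchy–Schwarz, the last term averages to at most $C\eta W\varepsilon_T$. By the choice of $W$, the quantities $L/(\eta W)$, $\eta W\varepsilon_T$ and $\delta$ are all at most $2\sqrt{L\varepsilon_T}$. ∎

*Proof of Corollary 2.* Theorem 4 shows that item 1 implies item 2. If item 1 fails, there is $\alpha>0$ with $\lambda(\delta)\le e^{-\alpha/\delta}$ along a sequence $\delta\to0$.

Take the game of Corollary 1 with $k=8$, together with its $F$, $\kappa$ and $\alpha_0$. Let $c=\min\{1,\alpha/\alpha_0\}$, and replace $r$ by $\frac12+c(r-\frac12)$. The uniform policy still opts out with $u^*=0$, and every $g_b$ is multiplied by $c$. With the same $F$, the inequalities (4) hold with $c\sigma$ in place of $\sigma$ and $c(H+8)$ in place of $H+8$.

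The proof of Theorem 1 therefore applies for all $\lambda\le e^{-c\alpha_0/\delta}$, which includes $\lambda(\delta)$ along our sequence. As in Corollary 1, it gives $\liminf_t\mathrm{gap}(\pi^t)\ge c/8$ for all small $\delta$ in the sequence. Hence item 2 fails. ∎
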